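# Data-driven Control Against False Data Injection Attacks: Tolerable Attacking Power Versus Dwell-Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A false data injection (FDI) attack on actuators is limited by its power and by how often it switches. Liu et al. gave a data-driven controller that stabilizes an unknown linear system when the power is small enough and the average dwell-time $\tau$ is large enough. This paper studies the supremum $\phi^*(\tau)$ of the powers that a causal controller can tolerate. The system is controllable, its state is measured, and clean offline data are available. The attacker switches among finitely many unknown feedback matrices, of arbitrary number and with a known norm bound. We determine $\phi^*(\tau)$ within a factor $2\sqrt{\mathrm e\tau}$, independent of the system and its dimension, from a one-parameter family of data-based semi-definite programs (SDPs). Both ends of this curve are found exactly: $\phi^*(1)$ is given by one SDP, and $\phi^*(\tau)=\infty$ if and only if $\tau$ exceeds the controllability index. The stabilizing controller is explicit and uses exact arithmetic. We also prove, non-constructively, that online process and measurement noise do not lower $\phi^*(\tau)$ when the number of attack matrices and the chatter bound are known.

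## 1 Introduction

*Background and motivation:* An attacker with access to the actuator channels of a networked system can add a state feedback of its own to the control signal, and can change that feedback from time to time. The defender then faces a switched system whose modes and switching signal are both hidden. To assess this threat, one needs to know which combinations of power and switching frequency can be resisted, and which defeat every controller.

*Literature review:* The closest work is that of Liu et al. [1], whose setting we adopt. Their controller solves two SDPs at each time. Their main result [1, Theorem 3.2] asserts exponential stability when the power is below some threshold and the average dwell-time is above another. The thresholds depend on the unknown attacked subsystems, and neither condition is shown to be necessary.

Methods for unknown switched systems also apply. Rotulo et al. [2] allow any finite set of controllable modes. With $n$ states and $m$ inputs, they need a minimum dwell-time of at least $2((m+1)n+m)$, which must also exceed a mode-dependent threshold. An extension to noisy data is given in [3]. Eising et al. [4] allow an average dwell-time, but require offline data from every mode. Yu et al. [5] obtain a state bound that is exponential in the total variation of the model, so larger jumps require slower switching. These works cover more general parameter changes than actuator FDI, and their switching conditions are only sufficient. More recently, [6] treats poisoned data, and [7] shows that memory is not needed for stabilization under arbitrary switching. The question of how much uncertainty any feedback can handle was studied by Xie and Guo [8] for first-order nonlinear systems.

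*Contributions:* Let $\nu\le n$ be the controllability index. From the offline data we compute a gain $\gamma(\lambda)$ for each $\lambda\in(0,1]$, and we set

$$\Phi(\tau):=\sup_{0<\lambda\le1}\frac{1}{\lambda^{\tau}\gamma(\lambda)}.\tag{1}$$

For attacks that use an arbitrary finite number of matrices with a known norm bound, we prove the following.

- c1) For all $\tau\ge1$, it holds that $\frac12\Phi(\tau)\le\phi^*(\tau)\le\sqrt{\mathrm e\tau}\,\Phi(\tau)$. The upper bound applies to every causal controller, even one that knows the attack matrices.
- c2) Either of the two restrictions in [1] suffices on its own, and both thresholds are found exactly. Powers below $1/\gamma(1)$ need no dwell-time, and dwell-times above $\nu$ need no smallness of the power.
- c3) For every power below $\phi^*(\tau)$, input-to-state stability under online process and measurement noise is achievable, provided that the number of attack matrices and the chatter bound are known.

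Several ingredients have earlier sources. The nominal gain is the min-max controller for matched uncertainty [9, 10], so the sufficiency of small powers is essentially classical. The converse at $\tau=1$ is a worst-case analogue of the uncertainty threshold principle [11]. Storing hypotheses for recurring targets is familiar in online learning [12], and our parameter count is in the spirit of [13]. Pricing a budget by its backlog is an idea from queueing control [14]. To our knowledge, the characterization c1), the exact thresholds in c2), and their persistence under noise are new.

*Notation:* Norms are Euclidean or spectral. The transpose, Moore–Penrose inverse and condition number of $X$ are $X'$, $X^\dagger$ and $\operatorname{cond}(X)$. The $i$-th unit vector is $e_i$, and $\mathrm e$ is Euler's number.

## 2 Preliminaries and Problem Formulation

### 2.1 Healthy System

The attack-free system is

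$$x(t+1)=Ax(t)+Bu(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m.\tag{2}$$

**Assumption 2.1 (Controllability).** The unknown pair $(A,B)$ is controllable.

The controllability index $\nu$ is the least $k$ such that $[B\ \ AB\ \cdots\ A^{k-1}B]$ has rank $n$.

**Assumption 2.2 (Offline data).** A noise-free trajectory of (2) on $[0,T]$ is given, whose input is persistently exciting of order $n+1$.

Write $U_0=[u(0)\cdots u(T-1)]$, $X_0=[x(0)\cdots x(T-1)]$ and $X_1=[x(1)\cdots x(T)]$. By [15, Corollary 2], the matrix $W_0=[X_0'\ U_0']'$ has full row rank. Hence $[A\ B]=X_1W_0^\dagger$, and, as in [1], the controller may use this representation. Both assumptions hold throughout the paper.

### 2.2 Switched FDI Attack

During online operation, the attacker adds $F(t)x(t)$ to the control input. A time $t\ge1$ is a *switch* if $F(t)\ne F(t-1)$, and $N(t_1,t_2)$ is the number of switches in $[t_1,t_2)$.

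**Definition 2.1 (Attack class).** Let $\phi>0$, $\tau\ge1$ and $\upsilon\ge0$, and let $M$ be a positive integer. The class $\mathcal A(\phi,\tau,\upsilon,M)$ consists of the sequences $F:\mathbb N\to\mathbb R^{m\times n}$ such that

- i) $\|F(t)\|\le\phi$ for all $t$;
- ii) $N(t_1,t_2)\le\upsilon+(t_2-t_1)/\tau$ for all $t_1\le t_2$;
- iii) $F$ takes at most $M$ values.

Here $\phi$ is the attacking power, $\tau$ is the average dwell-time [16], and $\upsilon$ is the chatter bound. The case $\tau=1$ is arbitrary switching.

In [1], $F(t)$ is a channel-selection matrix times an attack gain, and the power is reported as $\delta=\phi\|B\|$. That paper uses one gain per channel selection, so that $M=2^m$, and notes that this choice is only illustrative. We allow any $M$.

### 2.3 System Remodeling and Problem Formulation

The attacked system is

$$x(t+1)=Ax(t)+B\big(u(t)+F(t)x(t)\big).\tag{3}$$

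A *causal controller* chooses $u(t)$ as an arbitrary function of $x(0),\dots,x(t)$. A power $\phi$ is *tolerable at* $\tau$ if, for all $\upsilon$ and $M$, there are a causal controller and constants $C$ and $\rho\in(0,1)$ such that

$$\|x(t)\|\le C\rho^t\|x(0)\|\quad\text{for all }t,\ x(0)\text{ and }F\in\mathcal A(\phi,\tau,\upsilon,M).$$

Let $\phi^*(\tau)$ be the supremum of the powers tolerable at $\tau$.

**Problem 1.** Characterize $\phi^*(\tau)$ from the offline data, and design a controller that tolerates powers of that order.

## 3 Data-driven Control Against FDI and Its Limits

### 3.1 Data-driven Control Strategy

The controller combines a nominal gain, an estimate of the latest attack matrix, and a small probing gain. We begin with the nominal gain.

For $Q\succeq0$, define $\mathcal R(Q)\succeq0$ by $x'\mathcal R(Q)x=\min_u(Ax+Bu)'Q(Ax+Bu)$. For $\lambda\in(0,1]$, let

$$V_\lambda(x)=x'P_\lambda x:=\inf\sum_{j\ge0}\lambda^{-2(j+1)}\|z_j\|^2,\tag{4}$$

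where the infimum runs over the trajectories $z$ of (2) with $z_0=x$. This is a linear-quadratic problem without input cost. Its value is finite because the origin can be reached in $\nu$ steps. Set

$$K_\lambda:=-(B'P_\lambda B)^\dagger B'P_\lambda A,\qquad \gamma(\lambda):=\|B'P_\lambda B\|^{1/2},\qquad Q_\lambda:=\mathcal R^{\nu-1}(P_\lambda),$$

where $\mathcal R^k$ is the $k$-th iterate of $\mathcal R$.

**Lemma 3.1.** *The following statements hold.*

- *s1) For $\lambda\in(0,1]$, we have $\lambda^2P_\lambda=I+\mathcal R(P_\lambda)$. Moreover, for all $x$ and $a$,*
$$V_\lambda\big((A+BK_\lambda)x+Ba\big)=\lambda^2V_\lambda(x)-\|x\|^2+a'B'P_\lambda Ba.\tag{5}$$
- *s2) The matrix $P_\lambda$ is the unique solution of the SDP*
$$\max_{P=P'}\ \operatorname{Tr}(P)\quad\text{s.t.}\quad X_1'PX_1+X_0'(I-\lambda^2P)X_0\succeq0.\tag{6}$$
- *s3) We have $\lambda\gamma(\lambda)\ge\gamma(1)>0$, and $\gamma(\lambda)\to\gamma(1)$ as $\lambda\to1$.*
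- *s4) As $\lambda\to0$, the numbers $\lambda^{2\nu}\gamma(\lambda)^2$ and $\lambda^2\|B'Q_\lambda B\|$ have the same finite positive limit.*

*Proof.* The first identity in s1) is the Bellman equation of (4). The input $K_\lambda x$ attains the minimum defining $\mathcal R(P_\lambda)$, and $B'P_\lambda(A+BK_\lambda)=0$. Expanding the square gives (5).

Statement s2) is a variant of the data-based LQR program in [17]. Since $W_0$ has full row rank, the constraint says that $\lambda^2x'Px\le\|x\|^2+(Ax+Bu)'P(Ax+Bu)$ for all $x,u$. By s1), $P_\lambda$ is feasible. For any feasible $P$ and any trajectory of finite cost,

$$x'Px\le\sum_{j<k}\lambda^{-2(j+1)}\|z_j\|^2+\lambda^{-2k}z_k'Pz_k.$$

The last term tends to zero, so $P\preceq P_\lambda$. This proves s2).

By (4), $\lambda^2P_\lambda\succeq P_1\succeq I$, which gives the inequality in s3). By (5), $A+BK_1$ is Schur stable and attains (4) at $\lambda=1$. The cost of $K_1$ in (4) bounds $P_\lambda$ from above and tends to $P_1$ as $\lambda\to1$. This proves s3).

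For s4), define $P_0\succeq0$ by $x'P_0x=\min\{\|z_{\nu-1}\|^2:z_0=x,\ z_\nu=0\}$. We have $x'Q_\lambda x=\min V_\lambda(z_{\nu-1})$, so

$$\min\big(\|z_{\nu-1}\|^2+\lambda^{-2}\|z_\nu\|^2\big)\le\lambda^2x'Q_\lambda x\le\lambda^{2\nu}x'P_\lambda x\le x'P_0x+O(\lambda^2).$$

The first two inequalities discard nonnegative terms of (4). The third evaluates (4) on a minimizer for $P_0$, continued by zero.

The minimizing pairs $(z_{\nu-1},z_\nu)$ on the left lie in a fixed affine subspace. They remain bounded, and $z_\nu\to0$ as $\lambda\to0$. Their limit points are thus feasible for $P_0$, so the left side tends to $x'P_0x$. Hence $\lambda^2Q_\lambda$ and $\lambda^{2\nu}P_\lambda$ both tend to $P_0$.

If $B'P_0B=0$, every state in $\operatorname{im}B$ could be steered to zero in $\nu-1$ steps. Then $\operatorname{im}A^{\nu-1}B\subseteq\operatorname{im}[B\cdots A^{\nu-2}B]$, contrary to the definition of $\nu$. ∎

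We now turn to the estimate. Replacing $F(t)$ by $B^\dagger BF(t)$ changes neither (3) nor membership in the attack class. When analyzing the controller, we therefore assume $F(t)=B^\dagger BF(t)$. The injected signal is then recovered one step late:

$$v(t):=B^\dagger\big(x(t+1)-Ax(t)-Bu(t)\big)=F(t)x(t).$$

The controller keeps an archive $\mathcal J$ of times whose samples it could not explain. For $J\subseteq\mathcal J$, let $Z_J=[x(s)]_{s\in J}$ and $Y_J=[v(s)]_{s\in J}$. The list of candidate matrices is

$$\mathcal L(\mathcal J):=\{0\}\cup\big\{Y_JZ_J^\dagger:\ J\subseteq\mathcal J,\ 1\le|J|\le n,\ \|Y_JZ_J^\dagger\|\le\phi\big\}.$$

Finally, fix probing gains $E(t)\in\mathbb R^{m\times n}$ with $\|E(t)\|\le\varepsilon$ whose entries, over all $t$, are algebraically independent over $\mathbb Q$. Independent uniform draws from a small interval have this property almost surely. By the Lindemann–Weierstrass theorem [18], so do small nonzero rational multiples of the numbers $\exp(\sqrt p)$ for distinct primes $p$. The attacker may know the whole sequence.

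> **Algorithm 1** Data-driven control with an archive of attack samples.
>
> **Offline:** Given $\phi$, choose $\lambda\in(0,1)$ and $\varepsilon>0$, and solve (6). Set $K=K_\lambda$ and $\beta=\max\{0,\,1-1/(\phi\gamma(\lambda))\}$.
>
> **Online:** Start from $\mathcal J_0=\emptyset$ and $G(0)=0$. For $t=0,1,2,\dots$:
>
> 1. Apply $u(t)=\big(K-\beta G(t)+E(t)\big)x(t)$.
> 2. Measure $x(t+1)$ and compute $v(t)$.
> 3. If some $G\in\mathcal L(\mathcal J_t)$ satisfies $Gx(t)=v(t)$, let $G(t+1)$ be the first such matrix in a fixed ordering, and set $\mathcal J_{t+1}=\mathcal J_t$.
> 4. Otherwise, set $G(t+1)=0$ and $\mathcal J_{t+1}=\mathcal J_t\cup\{t\}$.

The algorithm uses neither $M$ nor $\upsilon$. Its analysis has to address two difficulties: d1) a single sample does not determine a matrix, and d2) the list contains false candidates that mix samples from different modes.

### 3.2 Theoretical Guarantees

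Call $t$ an *error time* if $G(t)x(t)\ne F(t)x(t)$. Apart from a bounded number of exceptions, errors occur only at switches.

**Lemma 3.2.** *Run the online part of Algorithm 1 with any fixed $K$ and $\beta$. For every $x(0)$ and every $F\in\mathcal A(\phi,\tau,\upsilon,M)$, the number of error times that are not switches is at most*

$$D:=(\nu+1)\big(n(n+m+1)+2+Mn(m+1)\big).$$

*Proof.* Let $F_1,\dots,F_M$ include all values of $F$.

*i) At most $nM$ times are archived.* Suppose that $t$ is archived and $F(t)=F_j$. Let $J$ consist of the earlier archived times $s$ with $F(s)=F_j$, and assume inductively that $Z_J$ has independent columns. The matrix $Y_JZ_J^\dagger=F_jZ_JZ_J^\dagger$, read as zero if $J=\emptyset$, has norm at most $\phi$. It therefore belongs to the list. It agrees with $F_j$ on $\operatorname{im}Z_J$, so $x(t)\notin\operatorname{im}Z_J$. Thus each $F_j$ contributes at most $n$ archived times.

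*ii) Few probing gains are degenerate.* Let $\mathbb K_0$ be the field generated over $\mathbb Q$ by $\beta$ and the entries of $A+BK$, $B$, $x(0)$ and $F_1,\dots,F_M$. Its transcendence degree is at most

$$d:=n(n+m+1)+1+Mnm.$$

Let $\mathbb K_{t+1}$ be obtained from $\mathbb K_t$ by adjoining the entries of $E(t)$. Call $t$ *degenerate* if these entries are algebraically dependent over $\mathbb K_t$.

Transcendence degrees add in a tower of fields [18]. If $r$ of the times before $t$ are degenerate, then $\mathbb K_t$ has transcendence degree at most $d+tmn-r$ over $\mathbb Q$. It also contains $tmn$ algebraically independent numbers. Hence $r\le d$.

The Moore–Penrose inverse of a real matrix has entries in the field generated by the entries of that matrix, as a full-rank factorization shows. By induction, $x(t)$ and all members of $\mathcal L(\mathcal J_t)$, including $G(t)$, have entries in $\mathbb K_t$.

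*iii) At the remaining times, one sample identifies the attack matrix.* Call $t\ge\nu$ *regular* if $[t-\nu,t]$ contains no archived or degenerate time. Let $t$ be regular with $x(t)\ne0$, and put $s=t-\nu$. We show that $G(t+1)=F(t)$.

The list does not change between times $s$ and $t+1$. Therefore the matrices

$$\Delta:=G(t+1)-F(t),\qquad A_k:=A+B\big(K-\beta G(k)+F(k)\big)\quad(s\le k<t)$$

have entries in $\mathbb K_s$. Keeping these matrices fixed, consider the polynomial map

$$f(\Xi_s,\dots,\Xi_{t-1}):=(A_{t-1}+B\Xi_{t-1})\cdots(A_s+B\Xi_s)\,x(s).$$

Its coefficients lie in $\mathbb K_s$, and its value at $(E(s),\dots,E(t-1))$ is $x(t)$. Step 3 gives $\Delta x(t)=0$. The entries of $E(s),\dots,E(t-1)$ are jointly algebraically independent over $\mathbb K_s$, so $\Delta f$ is the zero polynomial.

It remains to show that $f$ has dense image. Note that $x(s)\ne0$, because $x(t)\ne0$. Consider the trajectories $z_s,\dots,z_t$ of (2) with $z_s=x(s)$. Outside finitely many proper affine subspaces of input sequences, all of $z_s,\dots,z_{t-1}$ are nonzero. For such inputs $u_k$, we can choose $\Xi_k$ with $(K-\beta G(k)+F(k)+\Xi_k)z_k=u_k$, and then $f=z_t$. The map from the $\nu$ inputs to $z_t$ is affine and onto. Hence $f$ has dense image, and $\Delta=0$.

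*iv) Counting.* If $t\ge1$ is an error time, then $x(t)\ne0$, and so $x(t-1)\ne0$. If $t$ is not a switch, part iii) shows that $t-1$ is not regular. At most $\nu+(\nu+1)(d+nM)$ times are not regular. Adding the time $0$ gives $D$. ∎

**Theorem 3.1.** *Let $\mu:=\max\{1,2\phi\gamma(\lambda)-1\}$ and $\rho:=\lambda(1+\varepsilon\gamma(\lambda))\mu^{1/\tau}$. For every $x(0)$ and every $F\in\mathcal A(\phi,\tau,\upsilon,M)$, system (3) with Algorithm 1 satisfies*

$$\|x(t)\|\le\sqrt{\operatorname{cond}(P_\lambda)}\ \mu^{\upsilon+D}\rho^t\,\|x(0)\|.\tag{7}$$

*The parameters $\lambda$ and $\varepsilon$ can be chosen, independently of $\upsilon$ and $M$, so that $\rho<1$ whenever*

$$\phi<\sup_{0<\lambda<1}\frac{1+\lambda^{-\tau}}{2\gamma(\lambda)}.\tag{8}$$

*If $\tau>\nu$, then $\rho$ can be made arbitrarily small for every $\phi$.*

*Proof.* Write $\gamma=\gamma(\lambda)$. The closed loop is $x(t+1)=(A+BK_\lambda)x(t)+Ba(t)$, where $a(t)=(F(t)-\beta G(t)+E(t))x(t)$. Since $\|x\|^2\le\lambda^2V_\lambda(x)$, identity (5) shows that, for any $r\ge1$,

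$$\gamma\|a(t)\|\le r\|x(t)\|\quad\Longrightarrow\quad V_\lambda(x(t+1))\le\lambda^2r^2V_\lambda(x(t)).$$

The choice of $\beta$ gives $(1-\beta)\phi\gamma\le1$ and $(1+\beta)\phi\gamma\le\mu$. We may therefore take $r=\mu(1+\varepsilon\gamma)$ at error times and $r=1+\varepsilon\gamma$ at all other times. By Lemma 3.2, the interval $[0,t)$ contains at most $\upsilon+t/\tau+D$ error times. This proves (7).

Under (8), some $\lambda<1$ has $\mu<\lambda^{-\tau}$, and then $\rho<1$ for small $\varepsilon$. Finally, s4) of Lemma 3.1 gives $\lambda\mu^{1/\tau}=O(\lambda^{1-\nu/\tau})$ as $\lambda\to0$. This tends to zero when $\tau>\nu$. ∎

**Remark 3.1 (Complexity).** No SDP is solved online. The list is rebuilt at most $nM$ times and has at most $\sum_{i\le n}\binom{nM}{i}\le(\mathrm eM)^n$ members. This bound is polynomial in $M$ but exponential in $n$. The overshoot in (7) can be large, and Step 3 requires exact arithmetic.

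**Remark 3.2 (Growing number of attack matrices).** In (7), $M$ may be replaced by the number of matrices used before time $t$. Since $D$ is affine in $M$, the state still converges exponentially if $\rho<1$ and that number is $o(t)$.

### 3.3 Fundamental Limits

The matrices $P_\lambda$ also tell the attacker when to switch. Define $c_1:=1$ and $c_\tau^2:=\tau^\tau/(\tau-1)^{\tau-1}$ for $\tau>1$. Then $\tau\le c_\tau^2\le\mathrm e\tau$.

**Theorem 3.2.** *Let $1\le\tau\le\nu$ and $\phi>c_\tau\Phi(\tau)$. There exist $\upsilon$ and a finite set $\mathcal F$ of matrices with the following property. For every causal controller and every $x(0)\ne0$, some attack in $\mathcal A(\phi,\tau,\upsilon,|\mathcal F|)$ with values in $\mathcal F$ gives*

$$\limsup_{t\to\infty}\ t^{-1}\log\|x(t)\|>0.$$

*Proof.* We construct a family of attack rules, each of which puts a price on switching. The attacker then raises or lowers the price according to its switching budget.

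Fix $\psi$ with $c_\tau\Phi(\tau)<\psi<\phi$. Put $\kappa_0:=\log(\psi/(c_\tau\Phi(\tau)))>0$ and $g_\lambda:=\psi^2\gamma(\lambda)^2$. By (1),

$$\lambda^{2\tau}g_\lambda\ge\mathrm e^{2\kappa_0}c_\tau^2\qquad\text{for all }\lambda\in(0,1].\tag{9}$$

In particular, $g_\lambda>1$. Choose a finite set $\mathcal N$ of unit vectors such that each $x\in\mathbb R^n$ has some $b\in\mathcal N$ with $\phi|b'x|\ge\psi\|x\|$.

*i) Holds and strikes.* Let $x$ be the current state and $x^+$ the next one. A *hold* leaves the attack matrix unchanged. Whatever the input, $(x^+)'Qx^+\ge x'\mathcal R(Q)x$ for all $Q\succeq0$.

A *$Q$-strike* uses one of the two matrices $\pm\phi ab'$. Here $a$ is a fixed unit eigenvector for the largest eigenvalue of $B'QB$, and $b\in\mathcal N$ is chosen as above. By the parallelogram identity, one sign gives

$$(x^+)'Qx^+\ge x'\mathcal R(Q)x+\psi^2\|B'QB\|\,\|x\|^2,\tag{10}$$

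and the strike uses that sign. Since $u(t)$ is determined by $x(0),\dots,x(t)$, these choices recursively define an attack sequence.

If $\tau=1$, use a $P_1$-strike at every time. Then $V_1(x^+)\ge(1+(g_1-1)/\|P_1\|)V_1(x)$, which proves the claim. From now on, let $\tau>1$.

Let $S(t)$ count the strikes in $[0,t)$, and define the *debt* $q(t):=\tau S(t)-t$. A hold changes the debt by $-1$, and a strike changes it by $\tau-1$.

*ii) Priced rules.* For $\theta\in(0,1)$, the rule $(\lambda,\theta)$ makes a $P_\lambda$-strike if $\|x\|^2\ge\theta\lambda^2V_\lambda(x)$, and holds otherwise. Each such step is one *move*. By (10) and s1) of Lemma 3.1,

$$\frac{V_\lambda(x^+)}{V_\lambda(x)}\ge\begin{cases}\lambda^2(1-\theta)&\text{after a hold},\\ \lambda^2(1-\theta+g_\lambda\theta)&\text{after a strike}.\end{cases}$$

Define the *price* and the *surplus* of the rule by

$$p:=-\log\big(\lambda^2(1-\theta)\big),\qquad \chi(\lambda,\theta):=\log\big(\lambda^{2\tau}(1-\theta)^{\tau-1}(1-\theta+g_\lambda\theta)\big).$$

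The logarithms of the two lower bounds are $-p$ and $(\tau-1)p+\chi(\lambda,\theta)$.

By (9), $\chi(\lambda,1/\tau)\ge2\kappa_0$ for all $\lambda$. The function $\chi(1,\cdot)$ is concave and vanishes at $0$, so $\chi(1,\theta)\ge2\tau\theta\kappa_0$ for $\theta\le1/\tau$. Put $\theta_0:=\min\{1/\tau,1/\|P_1\|\}$ and $\kappa:=\tau\theta_0\kappa_0\le\kappa_0$.

We use the rules $(1,\theta)$ with $\theta_0\le\theta\le1/\tau$, and the rules $(\lambda,1/\tau)$ with $0<\lambda\le1$. Their prices cover $[\underline p,\infty)$, where $\underline p:=-\log(1-\theta_0)$. For each of them, the increments over one move satisfy

$$\Delta\log V_\lambda\ge p\,\Delta q+\kappa\,\Delta S.\tag{11}$$

The cheapest rule $(1,\theta_0)$ always strikes, so it always increases the debt.

*iii) A rule whose moves never increase the debt.* By s4) of Lemma 3.1, there is $\lambda<1$ with $\|B'Q_\lambda B\|\ge\mathrm e^{-\kappa_0}\lambda^{2\nu-2}\gamma(\lambda)^2$. Let $\bar p>\underline p$ be the price of the rule $(\lambda,1/\tau)$. Modify this rule by replacing its strike with a $Q_\lambda$-strike followed by $\nu-1$ holds, counted together as one move. If this move starts at time $t$, then

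$$\begin{aligned}V_\lambda(x(t+\nu))&\ge x(t+1)'Q_\lambda x(t+1)\ge\psi^2\|B'Q_\lambda B\|\,\|x(t)\|^2\\&\ge\mathrm e^{-\kappa_0}\tau^{-1}\lambda^{2\nu}g_\lambda V_\lambda(x(t))\ge\mathrm e^{\kappa_0}\lambda^{2(\nu-\tau)}V_\lambda(x(t)).\end{aligned}$$

The last step uses (9) and $c_\tau^2\ge\tau$. For this move, $\Delta q=\tau-\nu\le0$. Since $\log\lambda^2\ge-\bar p$, the modified rule satisfies (11) with price $\bar p$.

*iv) Enforcing the dwell-time.* Choose equally spaced prices $\underline p=p_0<\dots<p_k=\bar p$ with spacing $h\le\kappa/(8\nu\tau)$. Level $i<k$ uses the rule of price $p_i$ from part ii), and level $k$ uses the modified rule. Let $\lambda_i$ be the parameter of level $i$, and set

$$C_1:=2\nu\bar p+\max_i\log\operatorname{cond}(P_{\lambda_i}),\qquad L:=\max\{2\nu,\ 8\nu\tau C_1/\kappa\}.$$

The attack runs in stages, starting at level $0$. A stage at level $i$ ends with the first move after which $|q-iL|\ge L$. The next stage is at level $i+1$ if $q>iL$, and at level $i-1$ otherwise. Level $0$ can only be left upwards and level $k$ only downwards, so the construction is well defined.

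Every move and every time step changes $q$ by at most $\nu$. A stage at level $i$ therefore starts with $|q-iL|\le\nu$, and a completed stage lasts at least $L/(2\nu)$ steps. Moreover, $q$ stays in $[-L-2\nu,\,(k+1)L+2\nu]$. Switches occur only at strikes, so

$$N(t_1,t_2)\le\frac{t_2-t_1+q(t_2)-q(t_1)}{\tau}\le\frac{t_2-t_1}{\tau}+\upsilon,\qquad\upsilon:=\frac{(k+2)L+4\nu}{\tau}.$$

The first move is a strike, so the attack uses at most $2(k+1)|\mathcal N|$ matrices. They form the set $\mathcal F$. Neither $\mathcal F$ nor $\upsilon$ depends on the controller or on $x(0)$.

*v) Growth of the state.* Put $\Pi_i:=L\sum_{j<i}p_j$. Consider a completed stage leading from level $i$ to level $i'=i\pm1$. Its change in debt is within $2\nu$ of $(i'-i)L$, and $p_i(i'-i)L\ge\Pi_{i'}-\Pi_i-hL$. Sum (11) over the stage, and compare $V_{\lambda_i}$ with $\|x\|^2$ at both ends. This gives

$$\Delta\log\|x\|^2\ge\kappa\,\Delta S+\Pi_{i'}-\Pi_i-hL-C_1.$$

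The $\Pi$-terms telescope to a bounded quantity. An unfinished stage contributes at least $\kappa\Delta S-O(1)$, because $q$ is bounded. At most $2\nu t/L$ stages are completed by time $t$, and $S(t)=t/\tau+O(1)$. Hence, at every time $t$ that ends a move,

$$\log\frac{\|x(t)\|^2}{\|x(0)\|^2}\ge\frac{\kappa t}{\tau}-2\nu t\Big(h+\frac{C_1}{L}\Big)-O(1)\ge\frac{\kappa t}{2\tau}-O(1).$$

There are infinitely many such times, which completes the proof. ∎

The two theorems together give the main result.

**Theorem 3.3.** *Under Assumptions 2.1 and 2.2, the following statements hold for the attack classes of Definition 2.1.*

- *s1) For all $\tau\ge1$,*
$$\max\Big\{\frac1{\gamma(1)},\frac{\Phi(\tau)}2\Big\}\le\phi^*(\tau)\le c_\tau\Phi(\tau)\le\sqrt{\mathrm e\tau}\,\Phi(\tau).$$
- *s2) Under arbitrary switching, $\phi^*(1)=1/\gamma(1)$.*
- *s3) We have $\phi^*(\tau)=\infty$ if and only if $\tau>\nu$.*

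*Proof.* By s3) of Lemma 3.1, the supremum in (8) is at least $1/\gamma(1)$ and at least $\Phi(\tau)/2$. Theorem 3.1 thus gives the lower bound. By s3) and s4) of the same lemma, $\Phi(1)=1/\gamma(1)$, and $\Phi(\tau)$ is finite exactly when $\tau\le\nu$. The upper bound is Theorem 3.2 when $\tau\le\nu$, and it is trivial otherwise. Statements s2) and s3) follow. ∎

**Remark 3.3 (One gain per channel selection).** The attack in Theorem 3.2 may use more than $2^m$ matrices, so its numerical bound is not claimed for $M=2^m$. The threshold $\nu$ is sharp in that case too, because an on-off attack on one channel suffices.

To see this, take a row vector $c\ne0$ with $cA^jB=0$ for $0\le j\le\nu-2$. Then $b:=cA^{\nu-1}Be_i\ne0$ for some $i$, and

$$cx(t+\nu)=cA^\nu x(t)+cA^{\nu-1}B\big(u(t)+F(t)x(t)\big).$$

The choices $F(t)=0$ and $F(t)=(4/b)e_ic$ give values that differ by $4cx(t)$. One of them yields $|cx(t+\nu)|\ge2|cx(t)|$. Making this choice at the multiples of $\nu$ defeats every causal controller whenever $cx(0)\ne0$.

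### 3.4 Noisy Online Data

Although Algorithm 1 relies on exact tests, the value of $\phi^*(\tau)$ does not depend on exact online measurements. Consider

$$x(t+1)=Ax(t)+B\big(u(t)+F(t)x(t)\big)+w(t),\qquad y(t)=x(t)+\xi(t).\tag{12}$$

**Theorem 3.4.** *Let $\phi<\phi^*(\tau)$, and fix $\upsilon$ and $M$. There exist a causal controller that measures only $y$, and constants $C$ and $\rho\in(0,1)$, such that*

$$\|x(t)\|\le C\rho^t\|x(0)\|+C\max_{s<t}\max\{\|w(s)\|,\|\xi(s)\|\}$$

*for all $t\ge1$, all $x(0)$, $w$ and $\xi$, and all $F\in\mathcal A(\phi,\tau,\upsilon,M)$.*

*Proof.* Since $\phi$ is tolerable, there are a nominal controller and a horizon $H$ such that $\|x(0)\|=1$ implies $\|x(H)\|<1/4$ in (3), for every attack in the class.

Let $\Omega$ be the set of initial segments $(F(0),\dots,F(H-1))$ of these attacks. It is compact, because passing to a limit cannot increase the number of values or of switches. Every later segment of length $H$ also lies in $\Omega$.

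An *$\eta$-run* is a solution of (12) on $[0,H]$ with $F\in\Omega$ and both noises bounded by $\eta$. By convention, $y(H)=x(H)$. Its *record* at time $k$ is $(y(0),u(0),\dots,u(k-1),y(k))$. The distance between two records is the largest distance between corresponding entries. A record is *nominal* if it comes from a $0$-run of the nominal controller with $\|x(0)\|=1$.

*i) One epoch.* We claim that every nominal record $\omega$ at time $k$ has a radius $\eta_\omega>0$ and a causal rule for $u(k),\dots,u(H-1)$ with two properties:

- The rule uses finitely many input values.
- If an $\eta_\omega$-run has a record at time $k$ at distance less than $\eta_\omega$ from $\omega$, and then follows the rule, it ends with $\|x(H)\|<1/4$.

For $k=H$, this follows from the strict inequality. Suppose the claim holds at time $k+1$, and let $u$ be the nominal input after $\omega$. The segments in $\Omega$ that reproduce $\omega$ without noise form a compact set. Hence so do the resulting next states, whose set we call $\mathcal Y$. Each $(\omega,u,z)$ with $z\in\mathcal Y$ is nominal. Cover $\mathcal Y$ by finitely many open balls with centers $z_i\in\mathcal Y$ and radii $\eta_i:=\eta_{(\omega,u,z_i)}$.

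For small $\eta$, every $\eta$-run that is within $\eta$ of $\omega$ and applies $u(k)=u$ has $y(k+1)$ in one of these balls. Otherwise, take counterexamples with $\eta\to0$ and a convergent subsequence of their segments. The limit segment reproduces $\omega$, so the values $y(k+1)$ converge to a point of $\mathcal Y$. This is impossible, since the union of the balls is open and contains $\mathcal Y$.

Take such an $\eta\le\min_i\eta_i$ as $\eta_\omega$. The rule applies $u$ and then follows the rule of the first ball that contains $y(k+1)$. If no ball does, it applies zero inputs. This proves the claim.

Now cover the unit sphere by finitely many of the balls obtained for $k=0$. This gives one rule with finitely many input values, and one $\eta>0$, such that every $\eta$-run with $\|y(0)\|=1$ that follows the rule ends with $\|x(H)\|<1/4$.

*ii) Repeating the epoch.* Restart the controller every $H$ steps, and count time from the start of the current epoch. Let $r=\|y(0)\|$. Apply the rule to $y/r$ and multiply its inputs by $r$. If $r=0$, apply zero inputs.

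Let $\bar w$ be the largest noise norm during the epoch. The inputs are bounded by a constant times $r$, and $r\le\|x(0)\|+\bar w$. Hence there is a constant $C_2$ such that

$$\|x(k)\|\le C_2(\|x(0)\|+\bar w),\qquad0\le k\le H.\tag{13}$$

If $r>0$ and $\bar w\le\eta r$, part i) gives $\|x(H)\|\le r/4$. Otherwise $\|x(0)\|\le(1+1/\eta)\bar w$, and (13) applies. In both cases, $\|x(H)\|\le\frac14\|x(0)\|+C_3\bar w$ for a constant $C_3$. Iterating over the epochs and using (13) within them proves the theorem. ∎

This controller needs no bound on the noise. The proof establishes its existence but does not give an efficient design.

## 4 Examples

Both examples are solved in closed form.

### 4.1 Power Generator

Take the matrices displayed in [1, Section 4.1]:

$$A=\begin{bmatrix}0&1\\-1&-1\end{bmatrix},\qquad B=\begin{bmatrix}0&0\\1&1\end{bmatrix}.$$

Here $\nu=2$, and the optimal input in (4) sets the next value of $x_2$ to zero. Hence $P_\lambda=\operatorname{diag}(\lambda^{-2},\lambda^{-2}+\lambda^{-4})$ and $\gamma(\lambda)^2=2(\lambda^{-2}+\lambda^{-4})$. Theorem 3.3 gives

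$$\phi^*(1)=\tfrac12,\qquad\tfrac12\le\phi^*(2)\le\sqrt2,\qquad\phi^*(\tau)=\infty\ \text{ for }\tau>2.$$

For instance, if $\tau=3$ and $\phi\ge1$, the choice $\lambda=1/(8\phi)$ gives $\rho\le2^{-1/3}(1+\varepsilon\gamma(\lambda))$ in (7).

### 4.2 Delay Line

This example shows that the ratio $\phi^*(\tau)/\Phi(\tau)$ reaches both ends of the range in Theorem 3.3, up to absolute constants. Let $B=e_1$, $Ae_j=e_{j+1}$ for $j<n$, and $Ae_n=0$. Then $\nu=n$, the zero input is optimal in (4), and

$$\lambda^{2\tau}\gamma(\lambda)^2=\sum_{j=1}^n\lambda^{2(\tau-j)}.$$

**Case 1: $\tau=n$.** Here $\Phi(n)=1$. Let $1<\psi<\phi$, and make an $e_1e_1'$-strike every $n$ steps. At each strike time $t$, inequality (10) gives $\|x(t+n)\|\ge|x_1(t+1)|\ge\psi\|x(t)\|$. Thus $\phi^*(n)\le\Phi(n)$.

**Case 2: $\tau\le(n+1)/2$.** By the arithmetic–geometric mean inequality, the sum above is at least $n\lambda^{2\tau-n-1}\ge n$, with equality at $\lambda=1$. Hence $\Phi(\tau)=n^{-1/2}$.

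Run Algorithm 1 with $K=0$ and $\beta=1$, and let $U(x)=\sum_j\mathrm e^{-(j-1)/n}x_j^2$. Since $\|x\|^2\le\mathrm e^{1-1/n}U(x)$, a total input of magnitude at most $r\|x\|$ gives

$$U(x^+)\le\mathrm e^{-1/n}(1+\mathrm er^2)\,U(x).$$

We may take $r=2\phi+\varepsilon$ at error times and $r=\varepsilon$ at all other times. By Lemma 3.2, the closed loop is exponentially stable for small $\varepsilon$ if $4\mathrm e\phi^2/\tau<1/n$. Therefore

$$\phi^*(\tau)\ge\sqrt{\tau/(4\mathrm e)}\ \Phi(\tau),$$

so the factor $\sqrt\tau$ in the upper bound cannot be removed.

## 5 Conclusions

For controllable linear systems with clean offline data, under actuator attacks that switch among finitely many matrices, the tolerable power lies between $\Phi(\tau)/2$ and $\sqrt{\mathrm e\tau}\,\Phi(\tau)$. It equals $1/\gamma(1)$ under arbitrary switching, and it is infinite exactly when the average dwell-time exceeds the controllability index. Online noise does not lower these thresholds when the number of attack matrices and the chatter bound are known. The exact value of $\phi^*(\tau)$ for $1<\tau\le\nu$ remains open, as does an efficient controller for the noisy case.
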